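\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\one}{\vect 1}
\newcommand{\Ex}{\mathbb{E}\,}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\LB}{LB}
\DeclareMathOperator{\BQP}{BQP}
\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon

\title[Wheels, universal vertices and parity graphs]{Exact triangle relaxations for quadratic functions with unit coefficients: wheels, universal vertices and parity graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a graph $G=(V,E)$ let $f(\vect x)=\sum_{ij\in E}x_ix_j$. Harris and Kalinowski proved that if $G$ is an even wheel, then the McCormick inequalities and one inequality per triangle form an extended formulation for the convex hull of the graph of $f$ over the unit cube. We determine all graphs with a universal vertex that have this property. We also prove it for even wheels with any number of hubs and for complete tripartite graphs, and we give an exact formulation for odd wheels with any number of hubs. These results settle four of the five problems posed by Harris and Kalinowski. Finally, we show that an arbitrary graph has the property over every box if and only if it is a $K_4$-free parity graph.
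\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Linear relaxations of nonconvex quadratic programs replace each product $x_ix_j$ by a new variable $y_{ij}$, and it is useful to know when a short list of inequalities in these variables already gives the best possible bound. For a finite simple graph $G=(V,E)$ we consider
\[f(\vect x)=f_G(\vect x)=\sum_{ij\in E}x_ix_j,\qquad X(f)=\conv\{(\vect x,f(\vect x)):\vect x\in[0,1]^V\}.\]
Since $f$ is multilinear, $X(f)$ is generated by the points with $\vect x\in\{0,1\}^V$ \cite{Rikun}. Its lower boundary is therefore the graph of
\[\vex f(\vect x)=\min\{\Ex f(\vect\xi):\vect\xi\text{ is a random vector in }\{0,1\}^V\text{ with mean }\vect x\}.\]
We write $x(W)=\sum_{i\in W}x_i$, $y(F)=\sum_{ij\in F}y_{ij}$ and $a^+=\max\{a,0\}$. Padberg's Boolean quadric polytope $\BQP(G)$ \cite{Padberg} is the convex hull of the $0$-$1$ vectors $(\vect x,\vect y)$ with $y_{ij}=x_ix_j$ for $ij\in E$, and the map $\pi[f](\vect x,\vect y)=(\vect x,y(E))$ takes it onto $X(f)$. Gupte, Kalinowski, Rigterink and Waterer \cite{Gupte} asked for simple relaxations of $\BQP(G)$ with the same image. The following candidate was singled out by Harris and Kalinowski \cite{HK}.

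\begin{definition}
The polytope $T(G)\subseteq[0,1]^{V\cup E}$ is given by the McCormick inequalities \cite{McCormick}
\[(x_i+x_j-1)^+\leq y_{ij}\leq\min\{x_i,x_j\}\qquad(ij\in E)\]
and the triangle inequalities $y_{ij}+y_{ik}+y_{jk}\geq x_i+x_j+x_k-1$ for the triangles $ijk$ of $G$. We call $G$ \emph{exact} if $\pi[f](T(G))=X(f)$.
\end{definition}

For a polytope $P$ with $\BQP(G)\subseteq P\subseteq T(G)$ put $\LB_P(\vect x)=\min\{y(E):(\vect x,\vect y)\in P\}$, and abbreviate $\LB_{T(G)}$ to $\LB_G$. Following \cite{Zuckerberg,Gupte}, we often specify a random vector by sets $X_i\subseteq[0,1)$ of measure $x_i$, where $\xi_i$ indicates whether a uniformly random point lies in $X_i$. The sets $X_i=[0,x_i)$ attain all the McCormick upper bounds at once. Hence
\begin{equation}\label{eq:criterion}
\pi[f](P)=X(f)\quad\Longleftrightarrow\quad\vex f(\vect x)\leq\LB_P(\vect x)\ \text{ for all }\vect x\in[0,1]^V.
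\end{equation}
Induced subgraphs of exact graphs are exact, because a point of $T(G[W])$ extended by zeros lies in $T(G)$. Both remarks remain true when the edges carry positive coefficients, which are then used in $\pi$ and $\LB$ as well.

A \emph{hole} is an induced cycle of length at least four. The \emph{double star} $D$ is the tree with two adjacent vertices of degree three and four leaves. For $m\geq1$, the join $H\vee\overline K_m$ consists of $H$ and $m$ pairwise non-adjacent \emph{hubs}, each adjacent to every vertex of $H$. The edges at a hub $v$ are its \emph{spokes}, and they form the set $\delta(v)$.

\begin{example}\label{ex:obstructions}
The graph $K_4$ is not exact: we have $\LB_{K_4}(\frac13\one)=0$, whereas $f(\vect\xi)\geq\xi(V)-1$ for every $0$-$1$ vector $\vect\xi$. For two more examples, view $\vect\xi$ as a $2$-colouring. The number $2\xi_i\xi_j-(\xi_i+\xi_j-1)$ is $1$ if the edge $ij$ is monochromatic and $0$ otherwise. So, with or without coefficients,
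\begin{equation}\label{eq:half}
2\vex f(\tfrac12\one)\geq\text{the least total weight of monochromatic edges in a $2$-colouring.}
\end{equation}
An odd hole has $\LB_G(\frac12\one)=0$, and by \eqref{eq:half} it is not exact.

Now let $G=D\vee K_1$, where $a,b$ are the centres of $D$ and $v$ is the hub. Taking $y_{av}=y_{bv}=\frac12$ and all other $y_{ij}=0$ gives $\LB_G(\frac12\one)\leq1$. In a $2$-colouring, either $av$ is monochromatic, or each of the two triangles formed by $av$ and a leaf has a monochromatic edge of its own. The same holds for $bv$, and if $av$ and $bv$ are both monochromatic then so is $ab$. Thus $\vex f(\frac12\one)\geq\frac32$, and $G$ is not exact.
\end{example}

Bipartite graphs are exact \cite{Luedtke}, and Harris and Kalinowski proved that even wheels are exact \cite[Theorem~2]{HK}. Stronger relaxations are better understood. The McCormick inequalities and all odd cycle inequalities describe $\BQP(G)$ for series-parallel graphs \cite{Padberg}, and Michini \cite{Michini} characterized, by an excluded odd-$K_4$ minor, the sign patterns for which that relaxation is always tight. Recently, Wu, He and Tawarmalani \cite{WHT} found a closed form for the envelope when $G$ is a cycle, and a strongly polynomial separation algorithm for envelopes of functions that are submodular on two opposite facets of the cube. None of these results determines when $T(G)$ suffices.

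Our first result contains the even wheel theorem. Taking $H$ to be an even cycle, it also answers \cite[Problem~3]{HK} affirmatively.

\begin{theorem}\label{thm:joins}
Let $H$ be a bipartite graph in which every edge has an end of degree at most two, or a complete bipartite graph. Then $H\vee\overline K_m$ is exact for every $m\geq1$.
\end{theorem}

For odd cycles, $m^2+m$ further inequalities are enough.

\begin{theorem}\label{thm:odd}
Let $H=(U,F)$ be a cycle of length $n=2q+1$, and let $G=H\vee\overline K_m$. Let $P$ be the set of points of $T(G)$ which satisfy
\begin{align}
y(F)+y(\delta(v))&\geq x(U)+qx_v-q&&\text{for all hubs }v,\label{eq:W1}\\
y(F)+y(\delta(u))&\geq2x(U)+(q+1)x_u-n&&\text{for all hubs }u,\label{eq:W2}\\
y(F)+y(\delta(u))+y(\delta(v))&\geq2x(U)+(q+1)x_u+qx_v-n&&\text{for all hubs }u\neq v.\label{eq:W3}
\end{align}
Then $\pi[f](P)=X(f)$.
\end{theorem}

For $m=1$ this is the formulation proposed in \cite[Problem~1]{HK}, where the case $n=5$ was verified by computer. Inequality \eqref{eq:W2} is the bicycle wheel inequality for the cut polytope \cite{BM} in the present coordinates, and \eqref{eq:W1} arises from it by complementing all variables.

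Problem~2 of \cite{HK} asks for a characterization of the exact graphs. We solve it for all graphs with a universal vertex.

\begin{theorem}\label{thm:cones}
For an arbitrary graph $H$, the graph $H\vee K_1$ is exact if and only if $H$ is bipartite and has no induced double star $D$.
\end{theorem}

In particular, Problems~4 and~5 of \cite{HK}, which ask whether all bipartite graphs with an added universal vertex and all $2$-trees are exact, have negative answers. The graph $D\vee K_1$ belongs to both classes.

In a branch-and-bound method the domain is a general box $\prod_i[l_i,l_i+c_i]$ with all $c_i>0$. Rescaling it to the unit cube turns $f$ into
\[f_{\vect c}(\vect x)=\sum_{ij\in E}c_ic_jx_ix_j\]
plus an affine function. So the rescaled inequalities of $T(G)$ give the convex hull over this box precisely when $\pi[f_{\vect c}](T(G))=X(f_{\vect c})$. If this is required for all boxes, we can give a characterization without any assumption on $G$. A \emph{parity graph} is a graph in which any two induced paths with the same ends have lengths of the same parity. A \emph{blow-up} of $G$ is obtained by replacing the vertices by nonempty independent sets and the edges by complete bipartite graphs.

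\begin{theorem}\label{thm:boxes}
For every graph $G$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\pi[f_{\vect c}](T(G))=X(f_{\vect c})$ for every positive vector $\vect c$.
\item Every blow-up of $G$ is exact.
\item $G$ is a $K_4$-free parity graph.
\end{enumerate}
\end{theorem}

The four theorems are proved in Sections~\ref{sec:joins} to~\ref{sec:boxes}. The common strategy is to start from an optimal solution of the relaxation, and to modify it without increasing its value until it can be realized by sets $X_i$. Section~\ref{sec:conclusion} describes what remains open.

\section{Joins with an independent set: Proof of Theorem~\ref{thm:joins}}\label{sec:joins}
Let $H=(U,F)$ be any graph, let $G=H\vee\overline K_m$, and fix $\vect x\in[0,1]^V$. Number the hubs so that $x_{v_1}\geq\dots\geq x_{v_m}$, and put
\[t_0=1,\qquad t_k=x_{v_k}\quad(1\leq k\leq m),\qquad t_{m+1}=0,\qquad p_k=t_k-t_{k+1}\quad(0\leq k\leq m).\]
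A \emph{layering} is a vector $\vect z=(z_i^k)_{i\in U,\,0\leq k\leq m}$ with $0\leq z_i^k\leq p_k$ and $\sum_kz_i^k=x_i$ for all $i$. The number $z_i^k$ will be the measure of $X_i\cap[t_{k+1},t_k)$. For $ij\in F$ let
\[d_{ij}^k=z_i^k+z_j^k-p_k\quad(0\leq k\leq m),\qquad s_{ij}^r=\sum_{k<r}d_{ij}^k\quad(0\leq r\leq m+1).\]
We will compare the two functions
\[\Gamma(\vect z)=\sum_{i,k}kz_i^k+\sum_{ij\in F}\sum_k(d_{ij}^k)^+,\qquad
\Phi(\vect z)=\sum_{i,k}kz_i^k+\sum_{ij\in F}\max_rs_{ij}^r.\]
Clearly $\Phi\leq\Gamma$. The function $\Gamma$ is the value of a set construction, which for $m=1$ is that of \cite[Lemma~5]{HK}.

\begin{lemma}\label{lem:sets}
If $H$ is bipartite, then $\vex f(\vect x)\leq\Gamma(\vect z)$ for every layering $\vect z$.
\end{lemma}
\begin{proof}
Let $L,R$ be the classes of $H$. Take $X_{v_k}=[0,t_k)$ and
\[X_i=\bigcup_k[t_{k+1},t_{k+1}+z_i^k)\quad(i\in L),\qquad X_j=\bigcup_k[t_k-z_j^k,t_k)\quad(j\in R).\]
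Each point of $[t_{k+1},t_k)$ lies in the sets of exactly $k$ hubs, and for $ij\in F$ this interval meets $X_i\cap X_j$ in a set of measure $(d_{ij}^k)^+$. Hence $\Ex f(\vect\xi)=\Gamma(\vect z)$.
\end{proof}

To relate $\Phi$ to the relaxation, we need an optimal $\vect y$ in which the spokes of different hubs are compatible. For complete bipartite $H$ we need more. In that case $G$ is complete tripartite, and we order each of its three classes so that $\vect x$ is non-increasing, keeping the order of the hubs. We call $\vect y\in\reals^E$ \emph{ordered} if
\begin{equation}\label{eq:ordered}
0\leq y_{ij'}-y_{i'j'}\leq y_{ij}-y_{i'j}\leq x_i-x_{i'}
\end{equation}
whenever $i<i'$ lie in one class and $j\leq j'$ lie in another. The next proof combines two standard tools, the exponential penalty method (see \cite{CSM}) and comparison of distributions by their likelihood ratio.

\begin{lemma}\label{lem:smooth}
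The linear program defining $\LB_G(\vect x)$ has an optimal solution $\vect y$ with
\begin{equation}\label{eq:lipschitz}
0\leq y_{iv_k}-y_{iv_{k+1}}\leq p_k\qquad(i\in U,\ 1\leq k<m).
\end{equation}
If $H$ is complete bipartite, then this solution can be chosen to be ordered.
\end{lemma}
\begin{proof}
Dropping the McCormick upper bounds does not change the set of optimal solutions. Indeed, if $y_{ij}>x_i$, then $y_{ij}$ can be lowered to $x_i$, because a triangle $ijk$ has $y_{ik}\geq0$ and $y_{jk}\geq x_j+x_k-1$. Write the remaining linear inequalities as $\sigma_\nu(\vect y)\geq0$, $\nu=1,\dots,M$, where all coefficients of $\vect y$ are $0$ or $1$. For $\eta>0$ let
\[\Psi(\vect y)=y(E)+\eta\sum_{\nu=1}^M\exp(-\sigma_\nu(\vect y)/\eta)\qquad(\vect y\in\reals^E).\]
The terms $y_e+\eta\exp(-y_e/\eta)$ make $\Psi$ coercive with positive definite Hessian, so it has a unique minimizer $\vect y^\eta$. At this point the exponentials involving any given variable add up to $1$, so $\vect y^\eta$ satisfies all the inequalities $\sigma_\nu\geq0$. Moreover, $y^\eta(E)\leq\Psi(\vect y^\eta)\leq\LB_G(\vect x)+\eta M$. As $\eta\to0$, a subsequence therefore converges to an optimal solution, and it suffices to prove both assertions for $\vect y^\eta$.

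Fix arbitrary real values $y_{ij}$ for $ij\in F$, and minimize $\Psi$ over the spokes. This problem splits over the hubs. For a hub of value $t$, its spokes $a_i$, $i\in U$, minimize
\[\sum_{i\in U}(a_i+\eta\lambda_i^-+\eta\lambda_i^+)+\eta\sum_{ij\in F}\lambda_{ij},\]
where
\[\lambda_i^-=e^{-a_i/\eta},\qquad\lambda_i^+=e^{(x_i+t-1-a_i)/\eta},\qquad\lambda_{ij}=e^{(x_i+x_j+t-1-y_{ij}-a_i-a_j)/\eta}.\]
There is a unique minimizer $\vect a(t)$ for every $t\in\reals$. It is characterized by
\begin{equation}\label{eq:stationary}
\lambda_i^-+\sum_{j:\,ij\in F}\lambda_{ij}+\lambda_i^+=1\qquad(i\in U),
\end{equation}
and it is smooth in $t$ by the implicit function theorem. Differentiating \eqref{eq:stationary} shows that the derivative $\dot{\vect a}(t)$ is a fixed point of the map $\Lambda$ given by
\[\Lambda(\vect w)_i=\sum_{j:\,ij\in F}\lambda_{ij}(1-w_j)+\lambda_i^+.\]
By \eqref{eq:stationary}, $\Lambda$ is a contraction of $\reals^U$ in the maximum norm and maps $[0,1]^U$ into itself. Thus $0\leq\dot a_i\leq1$. Applied to the values $y_{ij}^\eta$, $ij\in F$, this proves \eqref{eq:lipschitz}.

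Now let $H$ be complete bipartite, and suppose that the fixed values on $F$ satisfy \eqref{eq:ordered}. Let $i<i'$ lie in one class of $H$, and let $j_1<\dots<j_b$ be the other class. Compare the probability vector $(\lambda_i^-,\lambda_{ij_1},\dots,\lambda_{ij_b},\lambda_i^+)$ with the corresponding vector for $i'$. Up to a common additive constant, $\eta$ times the logarithms of the ratios of their entries are
\[0,\qquad x_i-x_{i'}-(y_{ij_r}-y_{i'j_r})\quad(r=1,\dots,b),\qquad x_i-x_{i'}.\]
This sequence is non-decreasing by \eqref{eq:ordered}. So in the difference of the two probability vectors all negative entries precede all positive ones, and every non-decreasing sequence has at least as large a mean under the first vector as under the second. Applying this to $(0,1-w_{j_1},\dots,1-w_{j_b},1)$, we see that $\Lambda$ preserves the closed set of those $\vect w\in[0,1]^U$ which are non-increasing on both classes. The fixed point lies in this set, so
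\begin{equation}\label{eq:derivatives}
0\leq\dot a_{i'}(t)\leq\dot a_i(t)\leq1.
\end{equation}
By \eqref{eq:stationary}, $a_u\geq\max\{0,x_u+t-1\}$ for all $u\in U$. Hence, as $t\to-\infty$, all terms of \eqref{eq:stationary} other than $\lambda_i^-$ tend to $0$, and $a_i\to0$. As $t\to\infty$, all terms other than $\lambda_i^+$ tend to $0$, and $a_i-(x_i+t-1)\to0$. The same holds for $i'$. The non-decreasing function $a_i-a_{i'}$ therefore takes its values in $[0,x_i-x_{i'}]$. Together with \eqref{eq:derivatives}, this shows that re-optimizing the spokes of an ordered vector gives an ordered vector.

The ordered vectors form a closed set, which contains $(x_ix_j)_{ij\in E}$. Let $\bar{\vect y}$ minimize $\Psi$ on this set. By what we have just shown, re-optimizing the spokes of $\bar{\vect y}$ cannot lower $\Psi$, so the corresponding partial derivatives vanish at $\bar{\vect y}$. Each of the three classes of $G$ can play the role of the hubs. Hence $\nabla\Psi(\bar{\vect y})=\vect 0$ and $\vect y^\eta=\bar{\vect y}$.
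\end{proof}

Two vertices $j,j'\in U$ are \emph{comparable} in a layering if $z_j^k\leq z_{j'}^k$ for all $k$, or $z_j^k\geq z_{j'}^k$ for all $k$. For complete bipartite $H$, a layering is \emph{monotone} if any two vertices of the same class are comparable.

\begin{lemma}\label{lem:layering}
There is a layering $\vect z$ with $\Phi(\vect z)\leq\LB_G(\vect x)$. If $H$ is complete bipartite, then there is one which, in addition, is monotone and minimizes $\Phi$ among all layerings.
\end{lemma}
\begin{proof}
Take $\vect y$ from Lemma~\ref{lem:smooth}, set $y_{iv_0}=x_i$ and $y_{iv_{m+1}}=0$, and let $z_i^k=y_{iv_k}-y_{iv_{k+1}}$. This is a layering by \eqref{eq:lipschitz} and the McCormick inequalities, and it is monotone if $\vect y$ is ordered. The sum of $\vect y$ over the spokes is $\sum_{i,k}kz_i^k$, and
\begin{equation}\label{eq:partial}
s_{ij}^0=0,\qquad s_{ij}^r=x_i+x_j+t_r-1-y_{iv_r}-y_{jv_r}\quad(1\leq r\leq m),\qquad s_{ij}^{m+1}=x_i+x_j-1.
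\end{equation}
So $y_{ij}\geq\max_rs_{ij}^r$, and $\Phi(\vect z)\leq y(E)=\LB_G(\vect x)$.

Conversely, let $H$ be bipartite and let $\vect z$ be any layering. Put $y_{iv_r}=\sum_{k\geq r}z_i^k$ and $y_{ij}=\max_rs_{ij}^r$. The bounds on $\vect z$ give the McCormick inequalities for the spokes, and $d_{ij}^k\leq\min\{z_i^k,z_j^k\}$ gives $y_{ij}\leq\min\{x_i,x_j\}$. Every triangle contains a hub, so \eqref{eq:partial} gives the remaining inequalities of $T(G)$. Thus $\Phi(\vect z)=y(E)\geq\LB_G(\vect x)$, and the layering constructed first minimizes $\Phi$.
\end{proof}

The next lemma closes the gap between $\Phi$ and $\Gamma$. In its first case $H$ need not be bipartite.

\begin{lemma}\label{lem:shift}
Suppose that \textup{(a)} every edge of $H$ has an end of degree at most two, or \textup{(b)} $H$ is complete bipartite. Then there is a layering $\vect z$ with $\Gamma(\vect z)\leq\LB_G(\vect x)$. In case \textup{(b)} it can be chosen to be monotone.
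\end{lemma}
\begin{proof}
Let $\vect z$ minimize $\Phi$. In case (a) choose it, subject to this, with $\sum_{i,k}kz_i^k$ as small as possible, and in case (b) choose it monotone. By Lemma~\ref{lem:layering} it suffices to show that $\Gamma(\vect z)=\Phi(\vect z)$.

If this fails, then for some edge $ij\in F$ a negative term of the sequence $d_{ij}^0,\dots,d_{ij}^m$ precedes a positive one. Choose $k<l$ such that $d_{ij}^k<0<d_{ij}^l$ and all terms in between vanish. In case (a), name the ends so that $i$ has degree at most two in $H$. We have $z_i^k<p_k$ and $z_i^l>0$, so we may increase $z_i^k$ and decrease $z_i^l$ by a small $\eps>0$. The first sum in $\Phi$ drops by $(l-k)\eps\geq\eps$. For each neighbour $j'$ of $i$ in $H$, the partial sums $s_{ij'}^r$ with $k<r\leq l$ grow by $\eps$. No other partial sum changes.

Suppose that $j'$ is equal or comparable to $j$, and let $k<r\leq l$. If the entries of $j'$ are at most those of $j$, then before the change $s_{ij'}^r-s_{ij'}^k\leq d_{ij}^k<0$. If they are at least those of $j$, then $s_{ij'}^{l+1}-s_{ij'}^r\geq d_{ij}^l>0$. In both situations $s_{ij'}^r$ is not a largest partial sum, so the term of $\Phi$ belonging to $ij'$ is unchanged for small $\eps$.

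In case (b) this applies to all neighbours of $i$, and $\Phi$ decreases. In case (a) it applies to all but at most one of them, so $\Phi$ does not increase, while its first sum decreases. Either outcome contradicts the choice of $\vect z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joins}]
Lemmas~\ref{lem:sets} and~\ref{lem:shift} give $\vex f(\vect x)\leq\LB_G(\vect x)$, and \eqref{eq:criterion} applies.
\end{proof}

\section{Odd wheels: Proof of Theorem~\ref{thm:odd}}\label{sec:odd}
We keep the notation of Section~\ref{sec:joins}. Now $H$ is the cycle on $U=\{1,\dots,n\}$ with $n=2q+1$, and vertex indices are read modulo $n$. Every $0$-$1$ point of $\BQP(G)$ satisfies
\[y(F)\geq\max\{0,\ x(U)-q,\ 2x(U)-n\},\qquad y(\delta(v))=x_v\,x(U)\quad\text{for each hub }v.\]
Substituting the possible values of $x_u$ and $x_v$ shows that \eqref{eq:W1}--\eqref{eq:W3} are valid for $\BQP(G)$. It remains to prove $\vex f(\vect x)\leq\LB_P(\vect x)$, which we do by duality. For $\vect g\in\reals^U$ let
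\[\phi(\vect g)=\min_{\vect\xi\in\{0,1\}^U}\bigl(f_H(\vect\xi)-\vect g\cdot\vect\xi\bigr),\qquad
\bar\phi(\vect g)=\min_{\vect w\in[0,1]^U}\Bigl(\sum_{i}(w_i+w_{i+1}-1)^+-\vect g\cdot\vect w\Bigr).\]
Then $\bar\phi\leq\phi$. As $n$ is odd, there is a unique $\vect\beta$ with $g_i=1+\beta_{i-1}+\beta_i$ for all $i$, and the substitution $d_i=w_i+w_{i+1}-1$ is an affine bijection of $\reals^U$. In these terms,
\begin{equation}\label{eq:separable}
\sum_i(w_i+w_{i+1}-1)^+-\vect g\cdot\vect w=\sum_i\bigl(\tfrac12|d_i|-\beta_id_i\bigr)-\sum_i\bigl(\tfrac12+\beta_i\bigr).
\end{equation}

\begin{lemma}\label{lem:gap}
If $\bar\phi(\vect g)<\phi(\vect g)$, then $\|\vect\beta\|_\infty<\frac12$.
\end{lemma}
\begin{proof}
Let $\vect w$ lie on the boundary of the cube, say $w_n\in\{0,1\}$. The sets $[0,w_i)$ for odd $i$ and $[1-w_i,1)$ for even $i$ define a random vector with mean $\vect w$ and $\Ex f_H(\vect\xi)=\sum_id_i^+$. So the convex function \eqref{eq:separable} is at least $\phi(\vect g)$ on the boundary, while it is smaller at some interior point. It follows that its minimizers over $\reals^U$ form a nonempty bounded set. If $|\beta_i|\geq\frac12$, then moving $d_i$ arbitrarily far in the direction of the sign of $\beta_i$ does not increase the function, a contradiction.
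\end{proof}

\begin{lemma}\label{lem:rays}
Let $\vect\beta\in\reals^U$ and $\gamma_i=\beta_{i-1}+\beta_i$. For every integer $r$, the function $s\mapsto\phi(r\one+s\vect\gamma)$ is affine on $\{s\geq0:s\|\vect\beta\|_\infty\leq\frac12\}$. Its value at $s=0$ is $0$ for $r\leq0$, is $-q$ for $r=1$, and is $-(r-1)n$ for $r\geq2$.
\end{lemma}
\begin{proof}
In this range $|s\gamma_i|\leq1$, so for $r\leq-1$ the function vanishes. For $r=0$, removing a vertex which has a neighbour in the support of $\vect\xi$ does not increase the objective. Hence $\phi(s\vect\gamma)=-s\max\gamma(S)$, where $S$ ranges over the independent sets of $H$.

For $r=1$, use \eqref{eq:separable} with $s\vect\beta$ in place of $\vect\beta$. All terms of the first sum on the right are nonnegative. A $0$-$1$ vector $\vect w$ gives a nonzero $\vect d\in\{0,\pm1\}^U$, and every unit vector and its negative arise in this way. Therefore
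\[\phi(\one+s\vect\gamma)=\tfrac12-s\|\vect\beta\|_\infty-\tfrac n2-s\beta(U).\]
Finally, replacing $\vect\xi$ by $\one-\vect\xi$ gives $\phi(\vect g)=n-g(U)+\phi(2\one-\vect g)$, which reduces the case $r\geq2$ to the case $r\leq0$ for $-\vect\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Consider the random vectors with mean $\vect x$ in which, for each $k$, the set of hubs with value $1$ is $\{v_1,\dots,v_k\}$ with probability $p_k$. Minimizing $\Ex f$ over their distributions is a feasible linear program, and dualizing the constraints on the means of the vertices in $U$ gives
\[\vex f(\vect x)\leq\max_{\vect h\in\reals^U}\Theta(\vect h),\qquad\Theta(\vect h)=\sum_{i\in U}h_ix_i+\sum_{k=0}^mp_k\,\phi(\vect h-k\one).\]
Let $\vect h$ attain the maximum. We show that $\Theta(\vect h)\leq\LB_P(\vect x)$.

\emph{Case 1: $\bar\phi(\vect h-k\one)=\phi(\vect h-k\one)$ for $k=0,\dots,m$.} Take $\vect z$ from Lemma~\ref{lem:shift}(a). For each $k$,
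\[\sum_{ij\in F}(d_{ij}^k)^+-\sum_i(h_i-k)z_i^k\geq p_k\,\bar\phi(\vect h-k\one).\]
This is trivial if $p_k=0$, and otherwise follows by taking $w_i=z_i^k/p_k$. Summing over $k$ yields $\Theta(\vect h)\leq\Gamma(\vect z)\leq\LB_G(\vect x)\leq\LB_P(\vect x)$.

\emph{Case 2: $\bar\phi(\vect h-k\one)<\phi(\vect h-k\one)$ for some $k\in\{0,\dots,m\}$.} By Lemma~\ref{lem:gap}, $\vect h=(k+1)\one+\vect\gamma$ with $\gamma_i=\beta_{i-1}+\beta_i$ and $\|\vect\beta\|_\infty<\frac12$. By Lemma~\ref{lem:rays}, $\Theta((k+1)\one+s\vect\gamma)$ is affine in $s$ on an interval $[0,s^*]$ with $s^*>1$. It is maximal at $s=1$, so it is constant. Evaluating it at $s=0$ gives
\begin{align*}
\Theta(\vect h)&=(k+1)x(U)-qp_k-n\sum_{l<k}(k-l)p_l\\
&=(k+1)x(U)-q(t_k-t_{k+1})-n\sum_{r=1}^k(1-t_r).
\end{align*}
Let $(\vect x,\vect y)\in P$. If $k=0$, then $\Theta(\vect h)$ is the right-hand side of \eqref{eq:W1} for $v=v_1$. If $k\geq1$, take \eqref{eq:W3} with $(u,v)=(v_k,v_{k+1})$, or \eqref{eq:W2} with $u=v_m$ when $k=m$. Its right-hand side equals $2x(U)-q(t_k-t_{k+1})-n(1-t_k)$. Adding the McCormick bounds $y(\delta(v_r))\geq x(U)-n(1-t_r)$ for $1\leq r<k$ makes the right-hand side equal to $\Theta(\vect h)$. In each case no edge is used twice on the left, and $\vect y\geq\vect 0$, so $y(E)\geq\Theta(\vect h)$.
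\end{proof}

\section{Universal vertices: Proof of Theorem~\ref{thm:cones}}\label{sec:cones}
If $H$ is not bipartite, then $H\vee K_1$ contains $K_4$ or an odd hole. Hence the conditions of the theorem are necessary by Example~\ref{ex:obstructions}. Sufficiency rests on a lemma about matchings. In this section, an edge $ij$ of a bipartite graph with classes $L,R$ is always written with $i\in L$ and $j\in R$. For a set $W$ of vertices of such a graph let
\begin{align*}
\rho(W)&=|L\cap W|+|R\setminus W|+|\{\text{edges }ij:j\in W,\ i\notin W\}|,\\
\tau(W)&=|\{\text{edges }ij:i\in W,\ j\notin W\}|.
\end{align*}

\begin{lemma}\label{lem:matching}
In a bipartite graph without an induced $D$, some minimizer $W$ of $\rho$ has $\tau(W)=0$.
\end{lemma}
\begin{proof}
Let $M$ be a maximum matching. For any $W$, an edge $ij\in M$ and its two ends together contribute at least $1$ to $\rho(W)$, and exactly $1$ unless $i\in W$ and $j\notin W$. In particular, $\rho(W)\geq|M|$.

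As in the usual proof of K\H{o}nig's theorem, let $Z$ be the set of vertices reachable by alternating paths from the unmatched vertices of $R$. No edge of $M$ leaves $Z$, and all neighbours of $Z\cap R$ lie in $Z$. Since $M$ is maximum, every $i\in Z\cap L$ is matched. Thus $i$ has at least two neighbours in $Z$, namely its mate and its predecessor on an alternating path.

Let $W$ consist of $Z$ and all neighbours of $Z\cap L$. Then $\tau(W)=0$, and all vertices of $L\cap W$ and $R\setminus W$ are matched. Suppose that an edge $i'j\notin M$ has $j\in W$ and $i'\notin W$. Then $j\notin Z$, so $j$ has a neighbour $i\in Z$ and a mate $i''\notin Z$. Choose two neighbours $j',j''\in Z$ of $i$. They are not adjacent to $i'$ or $i''$, so $i,i',i'',j,j',j''$ induce a copy of $D$, a contradiction. Hence only the edges of $M$ and their ends contribute to $\rho(W)$, and $\rho(W)=|M|$.
\end{proof}

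\begin{proof}[Proof of Theorem~\ref{thm:cones}]
Let $H=(U,F)$ be bipartite with classes $L,R$ and without an induced $D$. Fix $\vect x$, and use the notation of Section~\ref{sec:joins} with $m=1$. We represent a layering by the points
\[(\alpha_i,\beta_i)=(z_i^1,z_i^0)\quad(i\in L),\qquad(\alpha_j,\beta_j)=(p_1-z_j^1,\,p_0-z_j^0)\quad(j\in R).\]
The only constraints are that these points lie in the rectangle $[0,p_1]\times[0,p_0]$ and that each sum $\alpha_u+\beta_u$ is prescribed. For $u,w\in U$ put
\[\kappa(u,w)=\min\{\alpha_u-\alpha_w,\ \beta_w-\beta_u\}.\]
An edge $ij$ has $d^1=d_{ij}^1=\alpha_i-\alpha_j$ and $d^0=d_{ij}^0=\beta_i-\beta_j$. Checking the possible signs gives
\[\max\{0,d^0,d^0+d^1\}=(d^0+d^1)^++\kappa(j,i)^+=(d^0)^++(d^1)^+-\kappa(i,j)^+.\]
Since $d^0+d^1=x_i+x_j-1$, there is a constant $C$, independent of the layering, such that
\begin{equation}\label{eq:geometric}
\Phi=C+\sum_{i\in L}\alpha_i-\sum_{j\in R}\alpha_j+\sum_{ij\in F}\kappa(j,i)^+,\qquad\Gamma-\Phi=\sum_{ij\in F}\kappa(i,j)^+.
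\end{equation}
Choose a layering which minimizes $\Phi$ and, subject to this, $\Gamma-\Phi$. If $\Gamma=\Phi$, then Lemmas~\ref{lem:sets} and~\ref{lem:layering} give $\vex f(\vect x)\leq\LB_G(\vect x)$, as required. So suppose that $\kappa(i_0,j_0)>0$ for an edge $i_0j_0$. Let $(\alpha^*,\beta^*)$ be the midpoint of the points of $i_0$ and $j_0$, and let
\[A=\{u:\alpha_u>\alpha^*,\ \beta_u<\beta^*\},\qquad B=\{u:\alpha_u<\alpha^*,\ \beta_u>\beta^*\}.\]
From now on $\rho$ and $\tau$ refer to the induced subgraph $H[A\cup B]$. As $i_0\in A$ and $j_0\in B$, we have $\tau(A)\geq1$. Take $W\subseteq A\cup B$ from Lemma~\ref{lem:matching}, and let $\chi_u=[u\in W]-[u\in A]$ for $u\in U$, where a bracket is $1$ if its condition holds and $0$ otherwise. Replace each point by $(\alpha_u+\eps\chi_u,\beta_u-\eps\chi_u)$. Every coordinate that changes moves towards $\alpha^*$ or $\beta^*$, so for small $\eps>0$ this is again a layering. The number $\kappa(u,w)$ changes by $\eps(\chi_u-\chi_w)$.

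If $u,w\in A\cup B$, then for small $\eps$ the change in $\kappa(u,w)^+$ is at most
\[\eps\bigl([u\in W,\,w\notin W]-[u\in A,\,w\notin A]\bigr).\]
Indeed, if both vertices lie in $A$ or both lie in $B$, then this bound equals $\eps(\chi_u-\chi_w)^+$. If $u\in A$ and $w\in B$, then $\kappa(u,w)>0$, and the change is $\eps([u\in W]-[w\in W]-1)$. If $u\in B$ and $w\in A$, then $\kappa(u,w)<0$ and there is no change.

If $u$ and $w$ do not both lie in $A\cup B$, then $\kappa(u,w)^+$ does not increase. For an increase we would need $\kappa(u,w)\geq0$ and $\chi_u>\chi_w$, and the latter forces $u\in B$ or $w\in A$. But when $\kappa(u,w)\geq0$, the condition $u\in B$ implies $w\in B$, and $w\in A$ implies $u\in A$.

By \eqref{eq:geometric}, the change in $\Phi$ is at most $\eps(\rho(W)-\rho(A))\leq0$, and the change in $\Gamma-\Phi$ is at most $\eps(\tau(W)-\tau(A))<0$. This contradicts the choice of the layering.
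\end{proof}

\section{Arbitrary boxes: Proof of Theorem~\ref{thm:boxes}}\label{sec:boxes}
The \emph{gem} is the join of $K_1$ and a path on four vertices. A \emph{capped hole} is a hole together with one more vertex, the cap, whose neighbours on the hole are exactly the two ends of an edge. Burlet and Uhry \cite{BU} proved that a graph is a parity graph if and only if it has no induced gem, odd hole or capped even hole. Let $\mathcal P$ be the class of $K_4$-free parity graphs. The next lemma is a form of the split decomposition of parity graphs \cite{CD}, and we include a direct proof.

\begin{lemma}\label{lem:split}
If $G\in\mathcal P$ has a triangle, then there are a partition $V=V_1\cup V_2\cup V_3$ and nonempty independent sets $A_r\subseteq V_r$ such that the edges between different parts $V_r$ are exactly the edges of the complete tripartite graph $Q$ with classes $A_1,A_2,A_3$.
\end{lemma}
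\begin{proof}
Extend a triangle to a maximal induced complete tripartite subgraph $Q$, with classes $A_1,A_2,A_3$. It suffices to show that no path of $G-E(Q)$ joins different classes. Otherwise let $a,u_1,\dots,u_k,b$ be a shortest such path, say with $a\in A_1$ and $b\in A_2$. Then $k\geq1$, and no $u_r$ lies in $Q$. Fix $c\in A_3$.

If $k\geq2$, then by minimality the path and the edge $ab$ form a hole, and $c$ has no neighbour among the $u_r$. This gives an odd hole or a capped even hole. If $k=1$, then $u_1$ has no neighbour in $A_3$, since $G$ is $K_4$-free. If $u_1$ were not adjacent to some $a'\in A_1$, then the path $u_1,a,c,a'$ and the vertex $b$ would induce a gem. So $u_1$ is adjacent to all of $A_1$, and likewise to all of $A_2$. It can therefore be added to $A_3$, contrary to the maximality of $Q$.
\end{proof}

A random $0$-$1$ vector $\vect\xi$ with mean $\vect x$ is \emph{nested} on $S\subseteq V$ if $\xi_i\leq\xi_j$ almost surely whenever $i,j\in S$ and $x_i\leq x_j$. In that case the distribution of $(\xi_i)_{i\in S}$ is determined by $\vect x$: it is the one given by the sets $[0,x_i)$. This allows us to glue solutions along the classes of $Q$.

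\begin{lemma}\label{lem:glue}
For $G\in\mathcal P$ and $\vect x\in[0,1]^V$, there is a random $0$-$1$ vector $\vect\xi$ with mean $\vect x$ and $\Ex f(\vect\xi)\leq\LB_G(\vect x)$, which is nested on the neighbourhood of every vertex that lies in no triangle. In particular, $G$ is exact.
\end{lemma}
\begin{proof}
We use induction on $|V|$, and we write $\vect x$ also for its restrictions. If $G$ has no triangle, then it is bipartite, and we take the sets $[0,x_i)$ on one class and $[1-x_j,1)$ on the other.

Otherwise apply Lemma~\ref{lem:split}. For the graph $Q$, Lemma~\ref{lem:shift}(b) provides a monotone layering. The sets of Lemma~\ref{lem:sets} then give a random vector $\vect\xi^0$ on $V(Q)$, nested on each $A_r$, with $\Ex f_Q(\vect\xi^0)\leq\LB_Q(\vect x)$.

For $r=1,2,3$, choose a vertex $w_r$ of $Q$ outside $A_r$, and let $G_r=G[V_r\cup\{w_r\}]$. This graph is in $\mathcal P$ and has fewer vertices than $G$. In $G_r$, the vertex $w_r$ has neighbourhood $A_r$ and lies in no triangle. Apply the induction hypothesis to $G_r$, using the values $x_i$ on $V_r$ and the value $0$ on $w_r$. We obtain a random vector $\vect\xi^r$ on $V_r$, nested on $A_r$, with $\Ex f_{G[V_r]}(\vect\xi^r)\leq\LB_{G[V_r]}(\vect x)$.

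The vectors $\vect\xi^0$ and $\vect\xi^r$ have the same distribution on $A_r$. Sample $\vect\xi^0$, and then sample each $\vect\xi^r$ conditionally on agreeing with $\vect\xi^0$ on $A_r$. The resulting vector $\vect\xi$ has mean $\vect x$, and
\[\Ex f(\vect\xi)\leq\LB_Q(\vect x)+\sum_{r=1}^3\LB_{G[V_r]}(\vect x)\leq\LB_G(\vect x),\]
because the four subgraphs partition $E$ and every point of $T(G)$ restricts to a feasible point for each of them. A vertex in no triangle of $G$ lies in some $V_r\setminus A_r$ and has the same neighbourhood in $G$ and $G_r$. So $\vect\xi$ is nested on this neighbourhood by the choice of $\vect\xi^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
\emph{(iii)$\Rightarrow$(ii).} In $K_4$, the gem, an odd hole or a capped even hole, no two vertices have the same open neighbourhood. Hence $\mathcal P$ is closed under blow-ups, and Lemma~\ref{lem:glue} applies.

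\emph{(ii)$\Rightarrow$(i).} For $(\vect x,\vect y)\in T(G)$ we have to show that $\vex f_{\vect c}(\vect x)\leq\sum_{ij\in E}c_ic_jy_{ij}$. Both sides are continuous and homogeneous of degree two in $\vect c$, so we may assume that $\vect c$ is integral. Let $G'$ be the blow-up with $c_i$ copies of each vertex $i$. Copying the coordinates of $(\vect x,\vect y)$ gives a point $(\vect x',\vect y')\in T(G')$. As $G'$ is exact, some random $0$-$1$ vector $\vect\xi'$ with mean $\vect x'$ has $\Ex f_{G'}(\vect\xi')\leq\sum_{ij\in E}c_ic_jy_{ij}$. Choose one copy of each vertex uniformly, independently of each other and of $\vect\xi'$, and let $\vect\xi$ be the restriction of $\vect\xi'$ to these copies. Then $\vect\xi$ has mean $\vect x$, and $\Ex f_{\vect c}(\vect\xi)=\Ex f_{G'}(\vect\xi')$.

\emph{(i)$\Rightarrow$(iii).} Property (i) passes to induced subgraphs, and it fails for $K_4$ and for odd holes by Example~\ref{ex:obstructions}. For the two remaining types take $\vect x=\frac12\one$, and let $c_i=1$ and $y_{ij}=0$ unless stated otherwise.

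For the gem with path $1,2,3,4$ and hub $v$, let $c_1=c_4=2$ and $y_{2v}=y_{3v}=\frac12$. This is a point of $T(G)$ of value $1$. In a $2$-colouring, either $2v$ is monochromatic or the triangle $12v$ has a monochromatic edge of weight $2$. The same holds for $3v$ and $34v$, and if $2v$ and $3v$ are both monochromatic then so is $23$. By \eqref{eq:half}, $\vex f_{\vect c}(\vect x)\geq\frac32$.

For an even hole with a cap $w$ on the edge $ab$, let $c_w=2$ and $y_{ab}=\frac12$. This is a point of $T(G)$ of value $\frac12$. If $ab$ is not monochromatic, then one of the edges $aw,bw$ of weight $2$ is. Otherwise the odd cycle $G-ab$ contains a second monochromatic edge. By \eqref{eq:half}, $\vex f_{\vect c}(\vect x)\geq1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have obtained exact formulations for all wheels with any number of hubs. We have characterized exactness on the unit cube for graphs with a universal vertex, and exactness on all boxes for arbitrary graphs. The two notions differ already for wheels: an even wheel with at least six rim vertices contains a gem, so it is exact on the unit cube but not on every box.

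We have not characterized exactness on the unit cube for arbitrary graphs, so \cite[Problem~2]{HK} remains open in that generality. For graphs $H$ without $4$-cycles, Theorems~\ref{thm:joins} and~\ref{thm:cones} show that $H\vee\overline K_m$ is exact if and only if $H$ is bipartite and each of its edges has an end of degree at most two, whatever the value of $m$. In general the number of hubs matters.

\begin{example}
Let $H$ be the cycle $1,2,3,4$ with a pendant vertex $i'$ attached to each $i$. By Theorem~\ref{thm:cones}, $H\vee K_1$ is exact. Now let $G=H\vee\overline K_2$, with hubs $u$ and $v$. Let $\vect x$ be $\frac13$ on $1,2,1',2',v$ and $\frac23$ on $3,4,3',4',u$. Let $\vect y$ be $\frac13$ on the eleven edges
\[u1,\ u2,\ u3,\ u4,\ u3',\ u4',\ v3,\ v4,\ 34,\ 33',\ 44'\]
and $0$ elsewhere. Then $(\vect x,\vect y)\in T(G)$, so $\LB_G(\vect x)\leq\frac{11}3$. Let $\vect h$ be $(2,2,3,3)$ on the cycle and $(1,1,2,2)$ on the pendant vertices. For $k=0,1,2$, the minimum of $f_H(\vect\xi)-(\vect h-k\one)\cdot\vect\xi$ over $0$-$1$ vectors is $-9,-4,-1$, respectively. Hence
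\[f(\vect\xi)\geq\sum_{i\in V(H)}h_i\xi_i+5\xi_u+3\xi_v-9\qquad(\vect\xi\in\{0,1\}^V).\]
This gives $\vex f(\vect x)\geq4$, and $G$ is not exact.
\end{example}

\begin{problem}
For which graphs $H$ is $H\vee\overline K_2$ exact? Is $H\vee\overline K_m$ then exact for every $m$?
\end{problem}

\begin{problem}
Can exact graphs be recognized in polynomial time?
\end{problem}

\end{document}
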